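# Trading Groups for Moments in Sparse Parameter Recovery from Aggregated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifying every $s$-sparse regression vector in $\mathbb R^d$, $d\ge 2s$, from group means takes at least $2s$ groups. We show that higher marginal moments can replace groups, and can be used in polynomial time. We assume that covariates are independent within each group, apart from a Gaussian component that may be correlated with the Gaussian noise. Suppose their higher cumulants fluctuate independently over groups, covariates and orders, around a common profile that fixes the signs of the even cumulants. Then, with high probability, one semidefinite program recovers all $s$-sparse vectors from the first $\tau$ moments in $k\ge2$ groups, provided $k\tau\gtrsim s\log(d\tau)$ and $\tau$ exceeds an absolute constant. This is optimal up to the logarithm. We also treat dependence between orders, a single group, and sampling error. Our guarantee needs a group size exponential in $\tau$, and we show that slow convergence is unavoidable when groups are few.

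## 1. General Remarks and Main Results

A group mean supplies one linear equation, so methods built on means need more groups than there are nonzero coefficients. The supplement to [Bhowmik et al. 2016] asks whether higher moments can reduce the number of groups. We study this question in the following form, where $\kappa_m$ denotes the $m$-th cumulant:

$$\begin{aligned}&\text{Estimate:}&&\beta\in\mathbb R^d\\&\text{Given:}&&\kappa_m(x_{ji}),\ \kappa_m(y_j)\qquad (m\le\tau,\ j\le k,\ i\le d)\\&\text{where:}&&y_j=x_j^\top\beta+\epsilon_j,\qquad x_j=x_j^0+g_j.\end{aligned}\tag{1}$$

Here $(x_j,y_j)$ is a random member of group $j$. The coordinates of $x_j^0$ are independent and have $\tau$ finite moments. The pair $(g_j,\epsilon_j)$ is jointly Gaussian and independent of $x_j^0$. Its mean and covariance are unknown and may depend on $j$, which allows arbitrary group intercepts and Gaussian confounding. The data amount to the first $\tau$ moments of each variable separately, with no cross moments.

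Earlier work can be sorted by what is released.

1. **Means.** This is the setting of [Goodman 1953]. Recovery under a restricted isometry condition is proved in [Bhowmik et al. 2016], and for random groups that condition holds with $k$ of order $s\log(d/s)$. The sparse unpaired instrumental variable model of [Schur et al. 2026] needs $k\ge2s$ for identifiability.
2. **Means and covariances.** Proposition 3.1 in the supplement to [Bhowmik et al. 2016] describes covariances for which second moments fail to separate two given parameters. Its authors suggest that similar obstructions may hold at higher orders.
3. **Joint covariate information with unlinked targets.** Identifiability is studied in [Marcinkiewicz 1939; Azadkia & Balabdaoui 2024; Balabdaoui et al. 2025]. The moment estimator of [Gong et al. 2026] uses individual Gaussian covariate records and small noise, and searches a net of exponential size in the dimension.
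4. **Higher marginal moments**, as in (1). We know of no earlier polynomial-time guarantee for all sparse vectors with fewer groups than nonzero coefficients.

Cumulants of order three and above ignore Gaussian terms, a fact used in regression since [Geary 1942]. Fix units $\Delta_m>0$, and put $A_m=(\kappa_m(x_{ji})/\Delta_m)\in\mathbb R^{k\times d}$ and $\upsilon_m=(\kappa_m(y_j)/\Delta_m)\in\mathbb R^k$. With powers taken entrywise,

$$\upsilon_m=A_m\beta^m,\qquad 4\le m\le\tau.\tag{2}$$

If $k<s$, each system in (2) is underdetermined even when the support is known. Joint sparsity, as in [Baron et al. 2009], is therefore not enough, and the relation between the powers has to be used. We relax that relation as in [Lasserre 2001]. For even $\tau$ and a tolerance $\delta\ge0$, find $z_0,\dots,z_\tau\in\mathbb R^d$ such that

$$\begin{aligned}&z_{i,0}=1,\quad (z_{i,a+b})_{0\le a,b\le\tau/2}\succeq0&&(i\le d),\\&\|A_mz_m-\upsilon_m\|_\infty\le2\delta^m&&(4\le m\le\tau),\end{aligned}\tag{$\mathrm P_\delta$}$$

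and return the real roots $\hat\beta_i=z_{i,5}^{1/5}$. The program has no objective and does not use $s$.

Our hypothesis on the matrices is a joint version of restricted isometry. A *run* is a set $\{m,m+2,\dots,m+2(L-1)\}\subseteq\{4,\dots,\tau\}$. For a sequence $f$ indexed by orders, let

$$\|f\|_*=\min\Big\{\sum_I|w_I|\sqrt{|I|}\ :\ f=\sum_{I\text{ a run}}w_I\mathbf 1_I\Big\}.$$

For an array $U=(u_4,\dots,u_\tau)$ with $u_m\in\mathbb R^d$, let $\|U\|_*$ be the sum of these norms over its $d$ rows. Throughout, $C$ denotes absolute constants, $c_0\in(0,1)$ is a small absolute constant fixed in Lemma 2.3, and **$\tau\ge330$ is even**. We have not tried to optimise constants. The conditions, with parameters $B\ge1$ and $\gamma\in(0,1]$, are:

- **(A1)** All entries of all $A_m$ are at most $B$ in absolute value. For each even $m$, the first row of $A_m$ or of $-A_m$ has all its entries in $[a_m,3a_m]$ for some $a_m\ge1$.
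- **(A2)** For every array $U$,
$$\sum_m\|A_mu_m\|_\infty\ge\gamma\Big(\sum_m\|u_m\|_2-\Lambda\|U\|_*\Big),\qquad\Lambda=c_0\sqrt{\tau/s}.$$

**Theorem 1.1 (recovery).** *Assume (A1) and (A2).*

*(a) If $\beta$ is $s$-sparse and (2) holds, every feasible point of $(\mathrm P_0)$ gives $\hat\beta=\beta$.*

*(b) Let $\delta>0$. Suppose that $\sum_i\min\{1,(\beta_i/\delta)^4\}\le s$ and $\|\upsilon_m-A_m\beta^m\|_\infty\le\delta^m$ for $4\le m\le\tau$. Then $(\mathrm P_\delta)$ is feasible, and every feasible point gives*

$$\|\hat\beta-\beta\|_5\le C(Bs/\gamma)^{2/5}\,\delta .$$

*For rational input with $\delta\le1$, such a point can be found in polynomial time.*

The nonzero coefficients may have any signs, may coincide, and may span any range of magnitudes.

The next theorem shows that the conditions hold for randomly heterogeneous groups. Say that a random vector $(\xi_m)_m$ has *dependence at most $q$*, where $q\ge1$, if

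$$\mathbb E\prod_mF_m(\xi_m)\le\prod_m\big(\mathbb E F_m(\xi_m)^q\big)^{1/q}\quad\text{for all measurable }F_m\ge0.\tag{3}$$

Independent coordinates have $q=1$, and Hölder's inequality always gives $q\le\tau$. Inequality (3) also holds when the coordinates are functions of independent variables, each affecting at most $q$ coordinates [Finner 1992]. It holds as well for coordinatewise functions of a Gaussian vector whose correlation matrix has operator norm at most $q$ [Chen et al. 2015].

**Theorem 1.2 (groups against moments).** *Let $(A_m)_{ji}=\mu_m+\xi_{mji}$, where the $\mu_m$ are deterministic. Assume that:*

- *the vectors $(\xi_{mji})_m$ are independent over $(j,i)$ and have dependence at most $q$;*
- *$|\xi_{mji}|\le1$, $\mathbb E\xi_{mji}=0$ and $\mathbb E|\xi_{mji}|\ge6\gamma$;*
- *$|\mu_m|\ge3$ for even $m$, and if $k=1$, also $|\mu_m|\le4$ for all $m$.*

*Let $\alpha\in(0,1/2)$. If*

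$$k\tau\ \ge\ C\gamma^{-2}\,q\,s\log(d\tau/\alpha),\tag{4}$$

*then with probability at least $1-\alpha$, (A1) and (A2) hold with $B=2+\max_m|\mu_m|$. On that event, $(\mathrm P_0)$ recovers every $s$-sparse vector.*

For fixed $q$ and $\gamma$, the product $k\tau$ thus plays the role that $k$ plays for means. In particular, two groups suffice with $O(s\log d)$ moments.

These cumulant arrays come from actual distributions. Take a bounded law with at least $\tau+1$ support points. The monomials of degree at most $\tau$ are linearly independent on its support. Reweighting it by polynomial densities close to $1$ therefore produces every nearby moment vector, and hence every nearby cumulant vector. If its even cumulants are nonzero, as for the uniform law on $[-1,1]$, small units $\Delta_m$ realise every array $\xi$ with $|\mu_m|\ge3$ for even $m$. For $k=1$, start instead from a law whose first $\tau$ moments are Gaussian and take $\mu_m=3$.

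**Theorem 1.3 (finite groups).** *Assume model (1) and the hypotheses of Theorem 1.2, including (4). Let $\beta$ be $s$-sparse with $\|\beta\|_\infty\le1$, and let every centred covariate and target have sub-Gaussian norm at most $\sigma$. Replace each cumulant by its empirical value on $n$ independent members of the group. Different variables may use the same members or different ones.*

*Put $\mathcal L=\log(2dk/\alpha)$. There is $K$, depending only on $\tau,\gamma,\sigma,(\mu_m),(\Delta_m)$, such that if $n\ge Ks^2\mathcal L^{\tau+1}$, then $(\mathrm P_\delta)$ with the tolerance of Section 2.3 gives*

$$\|\hat\beta-\beta\|_\infty\le K\sqrt s\,\mathcal L\,n^{-1/(2\tau)}$$

*with probability at least $1-2\alpha$.*

The main difficulty is that the powers in (2) weight the coordinates very unevenly. When all nonzero coefficients have the same magnitude, every order sees all of them, and the orders must be pooled. When the magnitudes are spread out, high orders see only the largest ones, and the orders must divide the work. Our proof handles both effects together. It clusters the coefficients by magnitude and gives each cluster a number of orders proportional to its size. It then reweights the orders, in the manner of a Newton polygon, so that each cluster matters only near its own orders. The weights appear only in the analysis.

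## 2. Proofs of Main Results

We first work within one parity class, indexing the orders $m_0+2\ell$ by $\ell$, so that runs become integer intervals. Call a sequence *admissible with base $b>0$* if

$$f(\ell)=\sum_t w_t\,t^\ell-\omega\,b^\ell,$$

where $t$ ranges over finitely many positive numbers and $w_t,\omega\ge0$. Errors of the moment relaxation have this form. Multiplication by a positive geometric sequence preserves admissibility, with a new base.

Our first lemma says that an admissible sequence has no narrow peaks.

**Lemma 2.1.** *Let $J$ consist of $5L$ consecutive integers, and let $J_0=\{a,\dots,a'\}$ be its middle $L$ elements. Every admissible $f$ satisfies*

$$\|f\mathbf 1_{J_0}\|_*\le9\sqrt L\,\Big(|f(a)|+|f(a')|+\frac9L\sum_{\ell\in J}|f(\ell)|\Big).$$

*Proof.* Reversing $J$ inverts all bases, so we may assume $b\ge1$. For $1\le h\le L$, the sequence

$$f(\ell)-2b^{-h}f(\ell+h)+b^{-2h}f(\ell+2h)=\sum_tw_t\,t^\ell\big(1-(t/b)^h\big)^2$$

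is nonnegative and convex in $\ell$. Let $g$ be its average over $h$, and put $M=\sum_J|f|$. On $J_0$ we have $|f-g|\le3M/L$ and $0\le g\le g(a)+g(a')$. Hence

$$\max_{J_0}|f|\le|f(a)|+|f(a')|+9M/L.$$

Next,

$$f(\ell+1)-f(\ell)=\sum_tw_t(t-1)t^\ell-\omega(b-1)b^\ell .$$

Ordered by base, the coefficients $w_t(t-1)$ change sign at most once, and the last term adds at most two sign changes. By Descartes' rule for exponential sums, this expression vanishes identically or has at most three real zeros. So $f$ has at most four monotone pieces, and its total variation on $J_0$ is at most $8\max_{J_0}|f|$. The lemma follows from

$$f\mathbf 1_{J_0}=f(a)\mathbf 1_{J_0}+\sum_{a<\ell\le a'}\big(f(\ell)-f(\ell-1)\big)\mathbf 1_{[\ell,a']}.\qquad\square$$

We next construct the weights. Put

$$p=(\tau-10)/2\ge160,\qquad\rho=320s/p\le1280s/\tau .$$

The *length* of an integer interval is the difference of its endpoints.

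**Lemma 2.2.** *Let $1\le|S|\le s$, and let $b_i\ge1$ for $i\in S$. There exist:*

- *a partition of $S$ into clusters $S_1,S_2,\dots$ and integers $L_c\ge1$ with $|S_c|\le\rho L_c$;*
- *integer intervals $T_1,T_2,\dots$, called blocks, of lengths $40L_c$, placed end to end to cover $[0,P]$, with $P\le p$;*
- *weights $1=\theta_0\ge\dots\ge\theta_P>0$ that are geometric on each block.*

*They have the following property. Write $\pi_i(\ell)=\theta_\ell b_i^\ell$. Fix $\ell\in T_{\bar c}$ and a cluster $c$, and put $r=|c-\bar c|$. Unless $r\le1$ and $L_c=1$, some block contains an integer interval $W$ of length $R\ge20L_c$ such that*

*(i) $W$ lies on one side of $\ell$, and all its points are within distance $(r+1)R$ of $\ell$;*

*(ii) $\pi_i(\ell)\le Ce^{-r}\pi_i(\ell')$ for all $i\in S_c$ and all $\ell'$ in the half of $W$ farther from $\ell$.*

*Proof.* Put $u_i=\log b_i\ge0$ and $\phi(\lambda)=\max\{1,1/\lambda\}$. We cover the $u_i$ from left to right. Let $v_c$ be the smallest value not yet covered, and let $\lambda_c$ be the supremum of the $\lambda>0$ for which

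$$\#\{i:u_i\in[v_c,v_c+\lambda)\}\le\rho\,\phi(\lambda).$$

This supremum is positive. If it is infinite, at most $\rho$ indices remain, and we replace it by a finite $\lambda_c\ge1$ that covers them. Set

$$S_c=\{i:u_i\in[v_c,v_c+\lambda_c)\},\qquad L_c=\lceil\phi(\lambda_c)\rceil .$$

Taking a limit from the left gives $|S_c|\le\rho\phi(\lambda_c)\le\rho L_c$. Taking a limit from the right shows that the closed interval $[v_c,v_c+\lambda_c]$ contains $u_i$ for at least $\rho\phi(\lambda_c)$ indices, except possibly for the last cluster. Each $u_i$ lies in at most two closed intervals, so $\sum_c\phi(\lambda_c)\le2s/\rho+1$. Therefore

$$P=40\sum_cL_c\le160s/\rho+80\le p.$$

On block $T_c$, define $\theta_{\ell+1}/\theta_\ell=\exp(-v_c-\lambda_c/2)$. The slope of $\log\pi_i$ on $T_{c'}$ is then $u_i-v_{c'}-\lambda_{c'}/2$. For $i\in S_c$ this gives two facts.

- **(F1)** If $L_c\ge2$, then $L_c\lambda_c\le2$, so $\log\pi_i$ varies by at most $40$ on $T_c$.
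- **(F2)** On any other block $T_{c'}$, the function $\log\pi_i$ decreases in the direction away from $T_c$. Its rate of decrease is at least $\lambda_{c'}/2+\sum\lambda_{c''}$, summed over $c''$ strictly between $c$ and $c'$. Since $\lambda_{c'}\ge1/L_{c'}$, it drops by at least $20$ across $T_{c'}$.

If $r=0$, then $L_c\ge2$. Take for $W$ the longer of the two parts into which $\ell$ divides $T_c$, and use (F1).

Now let $r\ge1$. We treat $c<\bar c$, since the other case is its mirror image. Consider the $r+1$ pieces consisting of $T_c,\dots,T_{\bar c-1}$ and the part of $T_{\bar c}$ up to $\ell$. Let $W$ be a longest piece, breaking ties in favour of the one nearest $\ell$. Then $R\ge40L_c$ and (i) holds.

Suppose $W=T_c$. Then $L_c\ge2$, because otherwise $r\ge2$ and $T_{c+1}$ would be a piece at least as long. So (ii) follows from (F1) and the drops across the $r-1$ intervening blocks.

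Suppose instead that $W\subseteq T_{c^*}$ with $c^*>c$. Each block $T_{c''}$ with $c<c''<c^*$ has length at most $R$, so $\lambda_{c''}\ge40/R$. By (F2), $\log\pi_i$ drops by at least $20(c^*-c-1)$ between any point in the far half of $W$ and the near end of $W$. It drops by a further $20$ across each block strictly between $c^*$ and $\bar c$, and never increases on the way to $\ell$. The total drop is at least $20\max\{r-2,0\}$, which gives (ii). $\square$

The next lemma is the core of the argument. We write $e_+$ and $e_-$ for the positive and negative parts of a vector.

**Lemma 2.3.** *Assume (A2), with $c_0$ sufficiently small. Take $S,(b_i),P,\theta$ as in Lemma 2.2, or take $P=0$ and $\theta_0=1$ if $S$ is empty. Let $4\le m_0\le10$, and let $D$ be a diagonal matrix of signs. Let $e_i$ be admissible with base $b_i$ for $i\in S$, and admissible with $\omega=0$ for $i\notin S$. Suppose that for $0\le\ell\le P$,*

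$$\theta_\ell\|A_{m_0+2\ell}De(\ell)\|_\infty\le N,\qquad\theta_\ell\big(\|e(\ell)_+\|_1-3\|e(\ell)_-\|_1\big)\le N.\tag{5}$$

*Then $\max_\ell\theta_\ell\|e(\ell)\|_1\le C\sqrt s\,N/\gamma$.*

*Proof.* If $S$ is empty, then $e_-=0$ and the claim is immediate. Otherwise put

$$f(\ell)=\theta_\ell e(\ell),\qquad H=\max_\ell\|f(\ell)\|_1,\qquad\Psi=423\sqrt\rho\,\Lambda H+\sqrt s\,N/\gamma .$$

Let $J$ be $5L$ consecutive indices in one block. On $J$, each $f_i$ agrees with an admissible sequence. Summing Lemma 2.1 over $i$, the array $U=Df\mathbf 1_{J_0}$ satisfies

$$\|U\|_*\le9\sqrt L\,(2+45)H=423\sqrt L\,H.$$

By (A2) and (5), some $\ell'\in J_0$ has

$$\|f(\ell')\|_2\le423\Lambda H/\sqrt L+N/\gamma .$$

If $L\ge L_c$, then $|S_c|\le\min\{\rho L,s\}$, and Cauchy–Schwarz gives

$$\sum_{i\in S_c}|f_i(\ell')|\le\Psi.\tag{6}$$

Applying (A2) to a single order gives $\|f(\ell)\|_2\le\Lambda H+N/\gamma$ for every $\ell$. So when $L_c=1$, inequality (6) holds at every index.

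Fix $\ell\in T_{\bar c}$ and a cluster $c$, and put $r=|c-\bar c|$. We claim that

$$\sum_{i\in S_c}f_i(\ell)_-\le C(r+1)e^{-r}\,\Psi.\tag{7}$$

If $r\le1$ and $L_c=1$, this has just been shown. Otherwise take $W$ from Lemma 2.2 and put $L=\lfloor R/20\rfloor\ge\max\{L_c,R/40\}$. The far half of $W$ contains two disjoint sets of $5L$ consecutive indices. Their middle parts contain points $\ell_1,\ell_2$ satisfying (6). Label them so that $\ell_2$ lies between $\ell_1$ and $\ell$. Then $|\ell_2-\ell_1|\ge4L\ge R/10$, and so

$$\zeta:=\frac{|\ell-\ell_2|}{|\ell_2-\ell_1|}\le10(r+1).$$

For $i\in S_c$, the sequence $G_i(\ell)=f_i(\ell)/\pi_i(\ell)=\sum_tw_t(t/b_i)^\ell-\omega$ is convex. Hence

$$G_i(\ell)\ge(1+\zeta)G_i(\ell_2)-\zeta G_i(\ell_1).$$

Multiplying by $\pi_i(\ell)$ and using Lemma 2.2(ii), we obtain

$$f_i(\ell)_-\le C(r+1)e^{-r}\big(|f_i(\ell_1)|+|f_i(\ell_2)|\big).$$

Summing over $S_c$ proves (7).

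At most two clusters share a value of $r$, and $f_i\ge0$ outside $S$. So (7) gives $\|f(\ell)_-\|_1\le C\Psi$ for every $\ell$. The second part of (5) now yields

$$H\le C\sqrt\rho\,\Lambda H+C\sqrt s\,N/\gamma .$$

Since $\sqrt\rho\,\Lambda\le36c_0$, we can fix $c_0$ so that the first term on the right is at most $H/2$. $\square$

### 2.1. Proof of Theorem 1.1

Part (a) follows from (b) by letting $\delta\to0$. For (b), divide $\beta$ by $\delta$ and $z_m,\upsilon_m$ by $\delta^m$, so that $\delta=1$.

Mix a feasible point with an arbitrarily small multiple of the moment sequence of the uniform law on $[0,1]$. The Hankel matrices become positive definite, and the residuals stay at most $3$. By continuity it suffices to prove the bound for such points. A positive definite Hankel matrix is the moment matrix of a finitely supported measure on $\mathbb R$ [Schmüdgen 2017, Chapter 9]. We may therefore write $z_{i,m}=\int t^m\,d\nu_i(t)$ for $m\le\tau$.

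Let $S=\{i:|\beta_i|\ge1\}$, so that $|S|\le s$. Let $\beta'$ agree with $\beta$ on $S$ and vanish elsewhere. Since $\sum_{i\notin S}|\beta_i|^m\le s$ for $m\ge4$,

$$\|A_m(z_m-\beta'^m)\|_\infty\le4+Bs\le5Bs.\tag{8}$$

Use the weights associated with the bases $b_i=\beta_i^2$, $i\in S$.

**Magnitudes.** Put $v_i(m)=\int|t|^m\,d\nu_i-|\beta_i'|^m$. For even $m$ we have $v(m)=z_m-\beta'^m$. The first row of (8), together with (A1), gives

$$\|v(m)_+\|_1\le3\|v(m)_-\|_1+5Bs.$$

The sequences $\ell\mapsto v_i(m_0+2\ell)$ are admissible as required, and $\theta_\ell\le1$. Lemma 2.3 with $D=I$ therefore gives

$$\theta_\ell\|v(m_0+2\ell)\|_1\le CBs^{3/2}/\gamma\qquad(0\le\ell\le P)\tag{9}$$

for each $m_0\in\{4,6,8,10\}$.

We extend (9) to $m_0=5$. For $y\ge0$,

$$0\le y-\tfrac32y^2+\tfrac12y^4=\tfrac12y(y-1)^2(y+2)\le y(y^2-1)^2.$$

Let $i\in S$ and $a=|\beta_i|\ge1$. Substitute $y=|t|/a$, multiply by $a|t|^{m-1}$, and use $|t|\le(1+t^2)/2$ to get

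$$0\le|t|^m-\frac{3|t|^{m+1}}{2a}+\frac{|t|^{m+3}}{2a^3}\le\frac12|t|^{m-1}(1+t^2)\Big(\frac{t^2}{a^2}-1\Big)^2 .$$

Both expressions vanish at $|t|=a$. Their $\nu_i$-integrals are therefore the corresponding linear combinations of the values of $v_i$. Since $a\ge1$, it follows that

$$|v_i(m)|\le2\big(|v_i(m-1)|+|v_i(m+1)|+|v_i(m+3)|+|v_i(m+5)|\big).$$

For $i\notin S$ the same bound follows from $2|t|^m\le|t|^{m-1}+|t|^{m+1}$. Taking $m=5+2\ell$ proves (9) for $m_0=5$.

**Signs.** Let $D_{ii}=\operatorname{sign}\beta_i$ on $S$ and $D_{ii}=1$ elsewhere. Put

$$h_i(m)=\int_{D_{ii}t>0}|t|^m\,d\nu_i-|\beta_i'|^m .$$

Then $h_i(m)\le v_i(m)$, and for odd $m$,

$$z_m-\beta'^m=D\big(2h(m)-v(m)\big).$$

By (8) and (9), the admissible sequences $e(\ell)=h(5+2\ell)$ satisfy (5) with $m_0=5$ and $N=CB^2s^{3/2}/\gamma$. Lemma 2.3 at $\ell=0$ gives $\|h(5)\|_1\le C(Bs/\gamma)^2$. Thus

$$\|z_5-\beta^5\|_1\le2\|h(5)\|_1+\|v(5)\|_1+s\le C(Bs/\gamma)^2.$$

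The error bound follows from the inequality $|a-a'|^5\le16|a^5-a'^5|$ for real $a,a'$.

**Computation.** Return to the original scale. The point $z_m=\beta^m$ is feasible. Suppose $\delta\le1$. By (A1), every feasible point has $0\le z_{i,m}\le\|\upsilon_m\|_\infty+2$ for even $m\ge4$. The $2\times2$ Hankel minors bound the remaining entries.

Put $R_0=\max\{1,\|\beta\|_\infty\}$, which satisfies $R_0^4\le\|\upsilon_4\|_\infty+1$. Mix the point $z_m=\beta^m$ with the uniform moments, giving the latter weight $\varepsilon=\delta^\tau/(4BdR_0^\tau)$. The residual at order $m$ is then at most $\frac32\delta^m$. Each Hankel matrix dominates $\varepsilon$ times a Hilbert matrix, whose least eigenvalue is at least $e^{-C\tau}$. So the feasible set contains a ball of radius $\varepsilon e^{-C\tau}$ in the free variables.

The inner and outer radii thus have logarithms polynomial in the input length. The ellipsoid method then finds a feasible point in polynomial time [Grötschel et al. 1988]. $\square$

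### 2.2. Proof of Theorem 1.2

Condition (A1) is immediate. For (A2) we prove a uniform $\ell_1$ deviation bound of the kind in [Plan & Vershynin 2014].

If $k\ge2$, put $k'=\lfloor k/2\rfloor$ and let $\tilde a_{mj}$ be half the difference of rows $2j$ and $2j-1$ of $A_m$. If $k=1$, put $k'=1$ and let $\tilde a_{m1}$ be the only row. In both cases $\tilde a_{mj}=\mu_m'\mathbf 1+\xi'_{mj}$ with $|\mu'_m|\le4$. The entries of $\xi'_{mj}$ are independent, centred and bounded by $1$, and have mean absolute value at least $3\gamma$. Define

$$Q_m(u)=\frac1{k'}\sum_{j\le k'}|\langle\tilde a_{mj},u\rangle|\le\|A_mu\|_\infty .$$

Let $\xi''$ be an independent copy of $\xi'=\xi'_{mj}$. Khintchine's and Jensen's inequalities give

$$\mathbb E|\langle\tilde a_{mj},u\rangle|\ge\tfrac12\mathbb E|\langle\xi'-\xi'',u\rangle|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_i(\xi_i'-\xi_i'')^2u_i^2\Big)^{1/2}\ge\gamma\|u\|_2.\tag{10}$$

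Set $X_U=\sum_m\big(Q_m(u_m)-\mathbb EQ_m(u_m)\big)$, and equip $\mathbb R^d$ with the Euclidean norm $|w|_\circ^2=\|w\|_2^2+\langle\mathbf 1,w\rangle^2$. Fix $U,U'$ and write $w_m=u_m-u_m'$. The difference $|\langle\tilde a_{mj},u_m\rangle|-|\langle\tilde a_{mj},u_m'\rangle|$ is bounded in absolute value by $|\langle\tilde a_{mj},w_m\rangle|$, whose sub-Gaussian norm is at most $C|w_m|_\circ$. By independence over $j$, the $m$-th summand $Y_m$ of $X_U-X_{U'}$ satisfies

$$\mathbb Ee^{\lambda Y_m}\le\exp(C\lambda^2|w_m|_\circ^2/k)\qquad(\lambda\in\mathbb R).$$

The variable $Y_m$ depends only on $(\xi_{mji})_{j,i}$. Applying (3) to one pair $(j,i)$ at a time gives

$$\mathbb Ee^{\lambda(X_U-X_{U'})}\le\prod_m\big(\mathbb Ee^{q\lambda Y_m}\big)^{1/q}\le\exp\Big(\frac{Cq\lambda^2}k\sum_m|w_m|_\circ^2\Big).$$

We now use Talagrand's comparison inequality [Vershynin 2018, Theorems 8.5.5 and 8.6.1]. Let $T$ be a subset of a Euclidean space containing $0$, with Gaussian width $w(T)$. Let $X$ be a centred process with $X_0=0$ and $\|X_U-X_{U'}\|_{\psi_2}\le M\|U-U'\|$. Then, with probability at least $1-2e^{-t^2}$,

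$$\sup_T|X_U|\le CM\big(w(T)+t\operatorname{diam}T\big).$$

Take for $T$ the unit ball of $\|\cdot\|_*$. It is the absolutely convex hull of at most $d\tau^2$ arrays, each with a single nonzero row $\mathbf 1_I/\sqrt{|I|}$. Each of these has norm $\sqrt2$ in our Euclidean structure, so $w(T)\le C\sqrt{\log(d\tau)}$. By (10) and homogeneity, with probability at least $1-\alpha$, all $U$ satisfy

$$\sum_m\|A_mu_m\|_\infty\ge\gamma\sum_m\|u_m\|_2-C\sqrt{\frac{q\log(d\tau/\alpha)}k}\,\|U\|_* .$$

Under (4) this gives (A2), even with $\Lambda/2$ in place of $\Lambda$. $\square$

### 2.3. Proof of Theorem 1.3

Work on the event just obtained. Cumulants of order at least two, whether population or empirical, are unchanged by shifts, so we may centre all variables at their population means.

By the Marcinkiewicz–Zygmund inequality, each empirical moment of order at most $\tau$ has $L^r$ error at most $K_1r^{(\tau+1)/2}n^{-1/2}$ for $r\ge2$. Here and below, the $K_i$ depend on the same quantities as $K$. Take $r$ to be a sufficiently large multiple of $\mathcal L$, and apply Markov's inequality and a union bound. Cumulants are fixed polynomials in the moments. Hence, with probability at least $1-\alpha$, every entry of every $\hat A_m-A_m$ and $\hat\upsilon_m-\upsilon_m$ has absolute value at most

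$$\eta=K_2\,\mathcal L^{(\tau+1)/2}n^{-1/2}.$$

For large $K$, the assumption on $n$ gives $\eta\le c_0\gamma/(2s)$. Since $\eta\le1/2$ and $|\mu_m|\ge3$ for even $m$, the matrices $\hat A_m$ satisfy (A1). They also satisfy (A2), because

$$\sum_m\|(\hat A_m-A_m)u_m\|_\infty\le\eta\sum_m\|u_m\|_1\le\eta\sqrt\tau\,\|U\|_*\le\tfrac12\gamma\Lambda\|U\|_* .$$

Finally, $\|\hat\upsilon_m-\hat A_m\beta^m\|_\infty\le(s+1)\eta\le1$. Apply Theorem 1.1(b) to $\hat A_m$ and $\hat\upsilon_m$ with $\delta=((s+1)\eta)^{1/\tau}$. The error is at most $K_3s^{2/5+1/\tau}\mathcal L\,n^{-1/(2\tau)}$, which proves the theorem. $\square$

## 3. Limits of Higher Order Moments

It remains to ask how far these guarantees could be improved. The following lower bounds need no independence between covariates.

**Proposition 3.1.** *Let $d\ge2s$.*

*(a) Fix any joint law of covariates and noise in each group, with $\tau$ finite moments. If $k\tau<2s$, two distinct $s$-sparse vectors give the same first $\tau$ target moments in every group.*

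*(b) Let $k\le s$, let the covariates lie in $[-1,1]^d$, and let the noise be independent standard Gaussian. Each group has $n$ independent members. Suppose an estimator is given the covariate laws, all individual covariates, and the unordered targets of each group. Then, for some $s$-sparse $\beta$ with $\|\beta\|_1\le1$, with probability at least $1/4$,*

$$\|\hat\beta-\beta\|_\infty\ge\frac{n^{-k/(4s)}}{Cs\sqrt k}.$$

For fixed $q$ and $\gamma$, part (a) shows that (4) is optimal up to its logarithm. If $\alpha$ is also fixed and $k\le s$, then (4) allows $\tau$ of order $(s/k)\log d$. The exponent of $n$ in Theorem 1.3 is then of order $k/(s\log d)$. By part (b), no estimator improves this exponent by more than a factor of order $\log d$. We do not close either logarithmic gap.

The proof combines the van Kampen–Flores construction [Matoušek 2003] with the moment matching method of [Wu & Yang 2020].

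*Proof.* Take unit vectors $h_1,h_2,h_3\in\mathbb R^2$ at mutual angles of $120^\circ$, and put $r_1=(1,0)$, $r_2=(-1,0)$, $r_3=(0,1)$. The six cones spanned by $h_a$ and $-h_b$, for $a\ne b$, tile the plane. For $w=\lambda h_a-\lambda'h_b$ with $\lambda,\lambda'\ge0$, set $\psi(w)=\lambda r_a$. This map is continuous, its values are $1$-sparse, and

$$\|\psi(w)-\psi(-w)\|_1=\|\psi(w)\|_1+\|\psi(-w)\|_1=\lambda+\lambda'.$$

Apply $\psi$ to $s$ pairs of coordinates and normalise. For any $\varrho>0$, this gives a continuous map $w\mapsto\beta(w)$ from the sphere $\mathbb S^{2s-1}$ to the $s$-sparse vectors, with

$$\|\beta(w)-\beta(-w)\|_1=\|\beta(w)\|_1+\|\beta(-w)\|_1=\varrho .$$

By the Borsuk–Ulam theorem, any $2s-1$ continuous real functions of $\beta$ agree on some pair $\beta^\pm=\beta(\pm w)$. This proves (a).

For (b), put $r=\lfloor(2s-1)/k\rfloor\ge1$, so that $r+1\ge2s/k$. Let $\varrho=c_1k^{-1/2}n^{-k/(4s)}$, with $c_1$ a small absolute constant. Choose $\beta^\pm$ so that $x_j^\top\beta^+$ and $x_j^\top\beta^-$ share their first $r$ moments in every group.

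Fix a group and subtract the common mean, obtaining centred signals with $|u^\pm|\le2\varrho$. Let $f^\pm$ be the target densities and $\varphi$ the standard normal density. Then $f^\pm/\varphi=\sum_l\mathbb E[(u^\pm)^l]\,\mathrm{He}_l/l!$, where the $\mathrm{He}_l$ are the Hermite polynomials. Jensen's inequality gives $f^\pm\ge e^{-2\varrho^2}\varphi$. By orthogonality,

$$\chi^2(f^+\|f^-)\le e^{2\varrho^2}\sum_{l>r}\frac{4(2\varrho)^{2l}}{l!}\le C\varrho^{2r+2}\le\frac{Cc_1^2}{kn}.$$

The two laws of all $kn$ targets are therefore within $Cc_1$ in total variation.

To account for the individual covariates, we use a second moment formula from [Bai & Hsing 2005; Jiao et al. 2025, Theorem 1]. Let $1=\lambda_0\ge\lambda_1\ge\cdots$ be the singular values of the likelihood ratio kernel of one covariate–target pair against the product of its marginals. The second moment of the corresponding ratio for $n$ pairs with the pairing hidden is the coefficient of $t^n$ in $\prod_{l\ge0}(1-t\lambda_l^2)^{-1}$. It is at most $(1-I)^{-1}$ whenever $I=\sum_{l\ge1}\lambda_l^2<1$. In our case,

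$$1+I=\mathbb E\int\frac{\varphi(y-u^\pm)^2}{f^\pm(y)}\,dy\le e^{6\varrho^2}.$$

Since $k\varrho^2\le c_1^2$, the full data under either parameter are within $Cc_1$ in total variation of independent covariates and targets. For small $c_1$, the two data laws are thus within $1/2$ of each other. As $\|\beta^+-\beta^-\|_\infty\ge\varrho/(2s)$, the two-point method gives (b). $\square$

The factor $q$ in (4) is also needed by the program. Suppose each matrix is repeated over $q$ consecutive orders, so that there are at most $k\lceil\tau/q\rceil$ distinct rows. If this number is below $s$, some nonzero $s$-sparse $h$ is orthogonal to all of them. Let $\beta$ be the indicator of $\{i:h_i<0\}$. For small $\varepsilon>0$, the choice $z_m=\beta+\varepsilon h$ for $m\ge1$ consists of Bernoulli moment sequences. It is feasible for $(\mathrm P_0)$ and returns the wrong vector.

The gain therefore depends on groups differing in shape in many independent ways. Gaussian covariates have no higher cumulants and are not covered. Poisson and location–scale families have $q$ of order $\tau$, so Theorem 1.2 gives them no reduction in the number of groups. We do not know whether a different analysis gives the same trade-off for non-Gaussian location–scale families.
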